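# Multi-Step Inertia Removes Singular Values: The Optimal Depth–Speed Trade-off for Sequential Split Common Null Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much multi-step inertia can speed up forward methods for the split common null point problem with inverse strongly monotone operators in Hilbert spaces. The constraints are processed one per iteration, in an order that the method does not control. A method has depth $s$ if it forms linear combinations of $s+1$ stored vectors and the current forward direction, as $s$-step inertial schemes do. Let $N_s(\varepsilon)$ be the best worst-case number of iterations with residual at least $\varepsilon$, over deterministic methods of depth $s$ started at the origin, when there is a solution of norm at most $R$. For a compact operator of infinite rank with singular values $\sigma_k$, we prove that $\varepsilon^2N_s(\varepsilon)/R^2$ lies asymptotically between $\sigma_{s+2}^2$ and $\sigma_{s+1}^2$. For every bounded operator, and for the class of all operators dominated by a given seminorm, we find $1+N_s(\varepsilon)$ for all $s$ and $\varepsilon$, up to absolute factors in the count and in the depth. This order is attained without knowledge of the operator or of $R$. The upper bounds also apply to finite families with demimetric fixed point constraints, where demiclosedness gives strong convergence to the minimum-norm solution.

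**Keywords** Split common null point problem, multi-step inertia, self-adaptive method, demimetric mapping, complexity

**MSC(2010)** 47H05, 47J25, 65K05, 90C60.

## 1. Introduction

In this paper $\mathcal H_1$ and $\mathcal H_2$ are nonzero real Hilbert spaces, $I$ is the identity, and $P_C$ is the metric projection onto $C$. Consider bounded linear operators $B_j:\mathcal H_1\to\mathcal H_2$, monotone operators $\Psi_i$ on $\mathcal H_1$ and $\Delta_j$ on $\mathcal H_2$, and mappings $U_i$ on $\mathcal H_1$. The split common null point problem with fixed point constraints asks for a point of

$$\Gamma=\{x:\ \Psi_ix=0,\ U_ix=x\ \ (1\le i\le r),\quad \Delta_j(B_jx)=0\ \ (1\le j\le m)\}.\tag{1.1}$$

Byrne *et al.* [6] introduced the null point problem and solved it with resolvents and a stepsize depending on the operator norms. For split feasibility, López *et al.* [13] replaced the norm by a self-adaptive stepsize. Inertial extrapolation for monotone operators goes back to Alvarez and Attouch [2], and Liang [11] extended it to several past steps.

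In 2025, Abass [1] combined these ideas in resolvent-free methods for (1.1), with inverse strongly monotone operators and demimetric mappings. He proposed multi-step inertia as a means of acceleration. With one evaluation per iteration and the origin as anchor, a scheme of this kind reads

$$\begin{cases}w_t=q_t+\sum_{i=0}^{s-1}\xi_{i,t}(q_{t-i}-q_{t-i-1}),\\ q_{t+1}=(1-\beta_t)\big(w_t-\tau_tB_t^*\Delta_t(B_tw_t)\big).\end{cases}\tag{1.2}$$

The analysis in [1] treats the inertial terms as perturbations and gives no rate. Without inertia, the usual Fejér estimate shows that at most $\|B\|^2R^2/\varepsilon^2$ normalized residuals reach $\varepsilon$, where $B_t=B$ and $R$ is the distance to a solution. What, then, can a larger $s$ achieve?

We answer this question for the sequential problem, in which the method does not control the order of the constraints. Let $N_s(\varepsilon)$ be the best worst-case count of such residuals at depth $s$ (Definition 2.3). If $B$ is compact and $\sigma_{s+3}>0$, we prove

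$$\sigma_{s+2}^2\le\liminf_{\varepsilon\to0}\frac{\varepsilon^2N_s(\varepsilon)}{R^2}\le\limsup_{\varepsilon\to0}\frac{\varepsilon^2N_s(\varepsilon)}{R^2}\le\sigma_{s+1}^2.\tag{1.3}$$

Thus each additional momentum vector removes one singular value, to within a single shift of the index. The upper bound uses the leading singular subspace. A closed-form method that knows nothing about $B$ attains the harmonic mean of $\sigma_1^2,\dots,\sigma_{s+1}^2$ instead.

We also obtain the whole trade-off. For all $s$ and $\varepsilon$, the number $1+N_s(\varepsilon)$ is bounded above and below by absolute multiples of

$$1+\frac{R^2\sigma_{k+1}^2}{\varepsilon^2}+\sum_{i\ge1}\log^+\frac{R^2\sigma_i^2}{i\,\varepsilon^2},\tag{1.4}$$

with $k=\lfloor s/46\rfloor$ in the upper bound and $k=4s+7$ in the lower bound. Theorem 3.4 extends this to every continuous seminorm in place of $\|Bx\|$.

The upper bounds hold for the finite problem (1.1) as well. The lower bounds concern deterministic methods and may use a new constraint at each iteration. We do not claim them for a small fixed family that the method may re-evaluate freely.

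For one fixed linear system, conjugate gradients remove outlying singular values with a bounded number of vectors [3, 8]. Related bounds for quadratics and for functions with Lipschitz Hessian appear in [12]. With unrestricted memory, Obozov and Gasnikov [16] determine the complexity of separation in $\mathbb R^n$, which corresponds to (1.4) with $B=I$ on $\mathbb R^n$ and $s$ large. The closest lower bounds under a memory limit are due to Blanchard [4]. They count bits and need no span assumption, but their exponent in $1/\varepsilon$ deteriorates as the memory grows. To our knowledge, matching bounds in terms of the depth and the operator are new.

Our first algorithm joins a short-step ellipsoid update (compare [17]) with a Nyström truncation or the Frequent Directions sketch [9]. Luo *et al.* [14] used that sketch in online Newton methods. Our second algorithm builds on the method of inscribed ellipsoids [19], whose midpoint argument we adapt, and on the objective of confidence-weighted learning [7]. It deletes cuts as in [16, 20] and aggregates them as in [10]. The lower bounds use resisting oracles in the sense of [15].

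## 2. Preliminaries

We write $(a\otimes a)x=\langle a,x\rangle a$. Determinants and traces are taken on finite-dimensional subspaces containing the vectors involved. Logarithms are natural.

**Definition 2.1.** An operator $\Delta$ is $\theta$-inverse strongly monotone ($\theta$-ism), with $\theta>0$, if
$$\langle\Delta x-\Delta y,x-y\rangle\ge\theta\|\Delta x-\Delta y\|^2\quad\text{for all }x,y.$$
A mapping $U$ with a fixed point is $\varphi$-demimetric [18], with $\varphi<1$, if
$$\langle x-p,x-Ux\rangle\ge\tfrac{1-\varphi}2\|x-Ux\|^2\quad\text{for all }x\text{ and all fixed points }p.$$

The corresponding zero sets and fixed point sets are closed and convex. As in [1], the constants are assumed known, so we may rescale $\Delta$ to be $1$-ism.

Fix a continuous seminorm $|\cdot|$ on $\mathcal H_1$ and put
$$K=\{a:\ \langle a,x\rangle\le|x|\text{ for all }x\}.$$
This set is bounded, closed, convex and symmetric. If $|x|=\|Bx\|$, then $K=\{B^*g:\|g\|\le1\}$.

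**Definition 2.2.** A *sequential problem* consists of linear operators $B_t$ with $\|B_tx\|\le|x|$ and $1$-ism operators $\Delta_t$, for $t\ge1$, such that some $p$ with $\|p\|\le R$ satisfies $\Delta_t(B_tp)=0$ for all $t$. At iteration $t$ the method chooses $w_t$. It then receives $\Delta_t(B_tw_t)$ and the forward direction $B_t^*\Delta_t(B_tw_t)$. The iteration is a *violation* if $r_t:=\|\Delta_t(B_tw_t)\|\ge\varepsilon$.

At a violation, $a_t:=B_t^*\Delta_t(B_tw_t)/r_t$ satisfies

$$a_t\in K,\qquad\langle a_t,w_t-p\rangle\ge r_t\ge\varepsilon.\tag{2.1}$$

**Definition 2.3.** A deterministic method has *depth* $s$ if it maintains subspaces $V_t$ with
$$V_1=\{0\},\qquad\dim V_t\le s+1,\qquad w_t\in V_t,\qquad V_{t+1}\subset V_t+\mathbb R\,B_t^*\Delta_t(B_tw_t).$$
Its choices may depend arbitrarily on the past and on $|\cdot|$, $R$ and $\varepsilon$. We let $N_s(\varepsilon)$ be the minimum, over these methods, of the worst-case number of violations.

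**Remark 2.1.** Scheme (1.2), started at the origin, has depth $s$ for any deterministic coefficient rule: take $V_t=\operatorname{span}\{q_t,\dots,q_{t-s}\}$.

Conversely, a method of depth $s$ can be written as (1.2) with $s+2$ inertial terms and $\beta_t=0$, if steps with $\tau_t=0$ are not counted. Such steps need no evaluation. Let the last $s+3$ iterates consist of $0$, a spanning list for $V_t$, and one spare entry. Steps with $\tau_t=0$ can rotate this window and replace any entry other than the reserved $0$ by a linear combination of the entries. The forward step overwrites the spare entry, and elementary column operations then produce a spanning list for $V_{t+1}$.

Define the widths and volumes of $K$ by
$$d_k=\inf_{\dim W\le k}\ \sup_{a\in K}\operatorname{dist}(a,W),\qquad v_k^2=\sup_{a_1,\dots,a_k\in K}\det(\langle a_i,a_j\rangle),\qquad v_0=1,$$
and put
$$\mathcal V(\kappa)=\log\sum_{k\ge0}\frac{\kappa^kv_k^2}{k!}\qquad(\kappa\ge0).$$
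Greedy selection and Hadamard's inequality give $d_0\cdots d_{k-1}\le v_k\le d_0^k$. For $|x|=\|Bx\|$ with $B$ compact, the singular value decomposition gives $d_k=\sigma_{k+1}$ and $v_k=\sigma_1\cdots\sigma_k$.

**Lemma 2.1.**

(i) *$\mathcal V$ is nondecreasing and subadditive.*

(ii) *If $F$ is the Gram matrix of at most $N$ vectors of $K$, then $\log\det(I+\kappa F/N)\le\mathcal V(\kappa)$.*

(iii) *$\mathcal V(\kappa)\le6\big(1+\kappa d_k^2+k\log(1+\kappa d_0^2)\big)$ for every $k\ge0$.*

(iv) *For compact $B$, let $\Lambda=\sum_i\log^+(\kappa\sigma_i^2/i)$. Then $\Lambda\le\mathcal V(\kappa)\le2\Lambda+2$.*

**Proof.** (i) Fischer's determinant inequality gives $v_{i+j}\le v_iv_j$. Now apply the binomial theorem.

(ii) Expand the determinant in principal minors and use $\binom Nk\le N^k/k!$.

(iii) Let $a_1,\dots,a_j\in K$. Apply Fischer's inequality to $W\oplus W^\perp$ and take the infimum over $\dim W\le k$. This gives
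$$(\kappa/j)^j\det(\langle a_i,a_l\rangle)\le\det\Big(I+\frac\kappa j\sum_ia_i\otimes a_i\Big)\le(1+\kappa d_0^2)^k\exp(\kappa d_k^2).$$
Since $j!\ge(j/\mathrm e)^j$, the $j$th term of the series at $\kappa/6$ is at most $2^{-j}$ times the right side. Sum over $j$ and use (i).

(iv) The largest term of the series is $\mathrm e^\Lambda$. Hence $\Lambda\le\mathcal V(\kappa)\le2\mathcal V(\kappa/2)\le2(\Lambda+\log2)$. □

**Lemma 2.2.** *If $Y$ is uniform on a convex body $D\subset\mathbb R^k$, then some coordinate of $Y$ has density at most $\mathrm e\operatorname{vol}(D)^{-1/k}$.*

**Proof.** The marginal densities $f_i$ are log-concave. A log-concave density $f$ on $\mathbb R$ has entropy at most $1-\log\|f\|_\infty$ [5]. Subadditivity of entropy therefore gives $\log\operatorname{vol}(D)\le\sum_i(1-\log\|f_i\|_\infty)$. □

## 3. Main results

We give two algorithms and then the matching lower bounds. Throughout, $\kappa=R^2/\varepsilon^2$. The algorithms need only the following hypothesis.

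**Assumption 1.** There is a point $p$ with $\|p\|\le R$ such that (2.1) holds at every violation.

Both algorithms leave their state unchanged when $r_t<\varepsilon$. We therefore number only the violations.

**Algorithm 3.1.** Closed-form method with $s$ momentum vectors.

**Initialization:** Given $s\ge0$, $R$ and $\alpha\in(0,1]$, set $w_1=0$, $M_1=0$ and $\rho_1=R$.

**Step 1:** Compute
$$h_t=(I+M_t)^{-1}a_t,\qquad\omega_t=\langle a_t,h_t\rangle^{1/2},\qquad\bar\rho_t=(\rho_t^2-r_t^2/\omega_t^2)^{1/2}.$$

**Step 2:** Set
$$w_{t+1}=w_t-\Big(\frac{r_t}{\omega_t^2}+\frac{\alpha\bar\rho_t}{2(1+\alpha)\omega_t}\Big)h_t,\qquad\rho_{t+1}^2=\Big(1+\frac{\alpha^2}4\Big)\bar\rho_t^2.$$

**Step 3:** Set $\bar M_t=M_t+\alpha\omega_t^{-2}a_t\otimes a_t$ and $M_{t+1}=\bar M_t-Z_t$. Here $Z_t=0$ if $\operatorname{rank}\bar M_t\le s$. Otherwise use one of the following rules, fixed for the whole run.

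- **(A)** $Z_t$ is the smallest positive eigenvalue of $\bar M_t$ times the orthogonal projection onto $\operatorname{ran}\bar M_t$.
- **(B)** For a given subspace $W$ with $\dim W\le s$, choose $0\ne u\in\operatorname{ran}\bar M_t\cap W^\perp$ and let $Z_t=u\otimes u/\langle\bar M_t^\dagger u,u\rangle$, where $\dagger$ denotes the pseudoinverse.

Both rules leave $M_{t+1}$ positive semidefinite with rank at most $s$. Since $h_t-a_t\in\operatorname{ran}M_t$, Step 2 is a forward step plus a combination of $s$ momentum vectors. The method has depth $s$, with $V_t=\mathbb Rw_t+\operatorname{ran}M_t$. Rule (A) uses no information about the operators $B_t$.

**Theorem 3.1.** *Let Assumption 1 hold, and define $\gamma\ge0$ in one of these ways.*

(i) *Under rule (A), $\gamma^2=\frac{s+1}{s+1-j}d_j^2$ for any $0\le j\le s$.*

(ii) *Under rule (A), when $|x|=\|Bx\|$ with $B$ compact and $\sigma_{s+1}>0$, $\gamma^2=(s+1)/\sum_{i=1}^{s+1}\sigma_i^{-2}$.*

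(iii) *Under rule (B), $\gamma=\sup_{a\in K}\operatorname{dist}(a,W)$.*

*If Algorithm 3.1 incurs at least $N$ violations and $E=\exp(\alpha^2N/4)$, then*
$$N\log(1+\alpha)\le\alpha E\kappa\gamma^2+s\log(1+\alpha E\kappa d_0^2).\tag{3.1}$$
*For fixed $s$ and $\alpha=\min\{1,\kappa^{-3/4}\}$, its worst-case number of violations is at most $(\gamma^2+o(1))\kappa$ as $\kappa\to\infty$.*

**Proof.** Write $H=I+M_t$ and $\|x\|_H^2=\langle Hx,x\rangle$. We show by induction that $\|w_t-p\|_H\le\rho_t$. For $w'=w_t-r_t\omega_t^{-2}h_t$, inequality (2.1) gives
$$\|w'-p\|_H^2\le\rho_t^2-r_t^2/\omega_t^2.$$
So $\bar\rho_t$ is well defined, and $\mu:=\langle a_t,w'-p\rangle$ lies in $[0,\bar\rho_t\omega_t]$. Expanding the square,
$$\|w_{t+1}-p\|_{I+\bar M_t}^2=\|w'-p\|_H^2+\frac{\alpha\mu(\mu-\bar\rho_t\omega_t)}{\omega_t^2}+\frac{\alpha^2\bar\rho_t^2}{4(1+\alpha)}\le\rho_{t+1}^2.$$
Subtracting $Z_t\succeq0$ preserves this bound, which completes the induction. Since $\rho_{N+1}^2\ge0$, the recursion for $\rho_t$ gives $\sum_{t\le N}r_t^2/\omega_t^2\le ER^2$. Hence
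$$\sum_{t\le N}\omega_t^{-2}\le E\kappa.\tag{3.2}$$

Next we choose an operator $Q\succeq0$ such that
$$\operatorname{tr}Z_t\le\operatorname{tr}(QZ_t)\ \text{ for all }t,\qquad\langle Qa,a\rangle\le\gamma^2\ \text{ for all }a\in K.$$
In case (iii), take $Q=I-P_W$. Under rule (A), the first condition holds if $\operatorname{tr}(Q\Pi)\ge s+1$ for every orthogonal projection $\Pi$ of rank $s+1$. In case (i), take $Q=\frac{s+1}{s+1-j}(I-P_W)$ with $\dim W\le j$, and pass to the infimum over $W$ at the end. In case (ii), take $Q=\gamma^2\max\{B^*B,\sigma_{s+1}^2\}^{-1}$, defined by functional calculus. Its $s+1$ smallest eigenvalues sum to $s+1$.

Passing from $M_t$ to $\bar M_t$ increases $\log\det(I+\cdot)$ by $\log(1+\alpha)$. By concavity, subtracting $Z_t$ decreases it by at most $\operatorname{tr}Z_t$. Therefore
$$N\log(1+\alpha)\le\log\det(I+M_{N+1})+\sum_{t\le N}\operatorname{tr}(QZ_t).$$
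Also,
$$M_{N+1}+\sum_{t\le N}Z_t=\alpha\sum_{t\le N}\omega_t^{-2}a_t\otimes a_t.$$
By (3.2), the sum of traces is at most $\alpha E\kappa\gamma^2$, and $\|M_{N+1}\|\le\alpha E\kappa d_0^2$. Since $M_{N+1}$ has rank at most $s$, (3.1) follows.

Finally, fix $\gamma'>\gamma$ and take $N=\lceil\gamma'^2\kappa\rceil$. Then $E\to1$, and the two sides of (3.1) equal $(\gamma'^2+o(1))\kappa^{1/4}$ and $(\gamma^2+o(1))\kappa^{1/4}$. Thus $N$ violations are impossible for large $\kappa$. □

The second algorithm remains optimal when $s$ grows with $1/\varepsilon$, and it does not need $R$. It starts at $w_1=0$. At the first violation, put $\varrho=\varepsilon/\|a_1\|$, and from then on write
$$b_t=a_t/\|a_1\|,\qquad x_t=w_t/\varrho,\qquad\tilde p=p/\varrho,\qquad\tilde R=R/\varrho.$$
Then $m_t:=\langle b_t,x_t-\tilde p\rangle\ge1$. Taking $t=1$ shows that $\tilde R\ge1$. In $\mathcal H_1\times\mathbb R$ put
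$$c_0=(0,1),\qquad c_t=(-b_t,\langle b_t,x_t\rangle),\qquad m_0=1,$$
so that $\langle c_i,(\tilde p,1)\rangle=m_i$.

The state consists of an index set $J\ni0$, a vector $g\in\mathcal H_1\times\mathbb R$ and a number $\zeta_0\ge0$. On $X=\operatorname{span}\{g,c_i:i\in J\}$, consider the following program in $z=(y,\zeta)\in X$ and $S\succ0$:

$$\begin{aligned}\text{minimize}\quad&\Phi(z,S)=\|z\|^2+\operatorname{tr}(S-I)-\log\det S\\ \text{subject to}\quad&\langle Sc_i,c_i\rangle^{1/2}\le\langle c_i,z\rangle,\quad\zeta\le\langle c_i,z\rangle\quad(i\in J),\\&\langle g,z\rangle\ge0,\quad\zeta\ge\zeta_0.\end{aligned}\tag{3.3}$$

For any fixed $T\succ0$, the substitution $S=TD^2T$ makes (3.3) convex in $(z,D)$, where $D\succ0$. Enlarging $X$ to a bigger finite-dimensional space does not change the optimal value $\Phi^*$. Indeed, compression to $X$ preserves the constraints and, by Fischer's inequality, does not increase $\Phi$.

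The algorithm maintains $\langle g,(\tilde p,1)\rangle\ge0$. For every positive $\zeta\ge\zeta_0$, the pair
$$z=\zeta(\tilde p,1),\qquad S=\Big(I+\sum_{i\in J}\frac{c_i\otimes c_i}{\zeta^2m_i^2}\Big)^{-1}$$
is then feasible in an enlarged space. Consequently,
$$0\le\Phi^*\le\zeta^2(1+\|\tilde p\|^2)+\log\det\Big(I+\sum_{i\in J}\frac{c_i\otimes c_i}{\zeta^2m_i^2}\Big).\tag{3.4}$$

A minimizer exists by coercivity, and the constraint with $i=0$ forces $\zeta>0$. Shrinking $S$ makes the nonlinear constraints strict, so Lagrange multipliers exist. Denote them by $\mu_i,\pi_i,\pi,\pi'$, in the order of (3.3). The *weight* of index $i$ is $\ell_i=\frac12\mu_i\langle Sc_i,c_i\rangle^{1/2}$, evaluated at the minimizer.

**Algorithm 3.2.** Self-adaptive method of depth $s$.

**Initialization:** Given $s\ge23$, $\varepsilon$ and $\nu\ge0$, set $J=\{0\}$, $g=0$ and $\zeta_0=\varrho\nu$.

**Step 1:** Solve (3.3) and set $w_t=\varrho y/\zeta$. For $t=1$ this is $0$.

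**Step 2:** At the next violation, form $c_t$ and add $t$ to $J$. If $|J|\le s+1$, return to Step 1.

**Step 3:** Solve (3.3). If $\ell_i>1/17$ for all $i\in J\setminus\{0\}$, set $\zeta_0=2\zeta$ and repeat this step.

**Step 4:** Choose $j\in J\setminus\{0\}$ with $\ell_j\le1/17$. Remove $j$ from $J$, replace $g$ by
$$\pi g+\pi_j(c_j-c_0)+\mu_jc_j,$$
and return to Step 1.

Step 4 preserves $\langle g,(\tilde p,1)\rangle\ge0$ because $m_j\ge1$. The method has depth $s$, with $V_t$ spanned by the $\mathcal H_1$-components of $g$ and the $c_i$. Program (3.3) is posed in dimension at most $s+3$ and needs only inner products of these vectors.

**Lemma 3.1.**

(a) *Step 2 increases $\Phi^*$ by at least $2\log(9/8)$.*

(b) *Step 4 decreases $\Phi^*$ by at most $2\log(17/16)$.*

(c) *If the minimizer has $\zeta\ge2d_k/\|a_1\|$, then $\sum_i\ell_i\le4(k+1)/3$.*

**Proof.** (a) Let $(z_0,T^2)$ and $(z_1,TD^2T)$ be minimizers before and after Step 2, on a common space, with values $\Phi_0$ and $\Phi_1$. Put $\bar z=(z_0+z_1)/2$ and $v=z_1-z_0$. Let $\lambda$ be the smallest eigenvalue of $D$. It suffices to find $\bar S$ such that $(\bar z,\bar S)$ is feasible for the old program and
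$$\Phi(\bar z,\bar S)\le\tfrac12(\Phi_0+\Phi_1)-\log(9/8).\tag{3.5}$$

If $\lambda\le1/2$, take $\bar S=T\big(\frac{I+D}2\big)^2T$. Convexity gives feasibility. The determinant term lies below its average by at least $\log\frac{(1+\lambda)^2}{4\lambda}\ge\log\frac98$, and the other terms are convex. This proves (3.5).

If $\lambda>1/2$, take $\bar S=G+\frac14v\otimes v$ with $G=TDT$. For each old index $i$,
$$\langle\bar Sc_i,c_i\rangle\le\|Tc_i\|\,\|DTc_i\|+\tfrac14\langle c_i,v\rangle^2\le\langle c_i,z_0\rangle\langle c_i,z_1\rangle+\tfrac14\langle c_i,v\rangle^2=\langle c_i,\bar z\rangle^2.$$
So the pair is feasible. The parallelogram law and $2D\preceq I+D^2$ give
$$\Phi(\bar z,\bar S)\le\tfrac12(\Phi_0+\Phi_1)-\log\big(1+\tfrac14\langle G^{-1}v,v\rangle\big).$$
Since $\langle c_t,z_0\rangle=0$, we have $\langle c_t,v\rangle\ge\|DTc_t\|$. Hence
$$\langle G^{-1}v,v\rangle\ge\frac{\langle c_t,v\rangle^2}{\langle Gc_t,c_t\rangle}\ge\frac{\|DTc_t\|^2}{\langle DTc_t,Tc_t\rangle}\ge\lambda>\frac12,$$
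and (3.5) follows again.

(b) Let $(z_*,T^2)$ be the minimizer from Step 3 and put $u_i=Tc_i/\|Tc_i\|$. In the variables $(z,D)$, the Lagrangian is $L_1(z)+L_2(D)$, where
$$L_2(D)=\operatorname{tr}(T^2D^2)-2\log\det D+2\sum_i\ell_i\|Du_i\|.$$
It attains its minimum $\Phi^*$ at $(z_*,I)$. Stationarity in $D$ gives
$$T^2+\sum_i\ell_iu_i\otimes u_i=I.\tag{3.6}$$

By the definition of the new $g$, every pair that is feasible after Step 4 satisfies
$$\Phi(z,TD^2T)\ge L_1(z)+L_2(D)-2\ell_j\|Du_j\|.$$
Linearize $\operatorname{tr}(T^2D^2)$ and the norms $\|Du_i\|$, $i\ne j$, at $D=I$. With $A=I-\ell_ju_j\otimes u_j$, identity (3.6) yields
$$\Phi(z,TD^2T)-\Phi^*\ge2\operatorname{tr}(AD-I)-2\log\det D\ge2\log\det A=2\log(1-\ell_j).$$
Now use $\ell_j\le1/17$.

(c) Extend $T$ by the identity outside $X$. By (3.6), $\|T\|\le1$. If $\ell_i>0$, complementary slackness gives $\|Tc_i\|=\langle c_i,z_*\rangle\ge\zeta$.

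Let $\dim W\le k$, put $\delta=\sup_{a\in K}\operatorname{dist}(a,W)/\|a_1\|$, and let $\Pi$ be the orthogonal projection onto $T(W\times\mathbb R)$. Then $\|(I-\Pi)u_i\|\le\delta/\zeta$ whenever $\ell_i>0$. By (3.6),
$$(1-\delta^2/\zeta^2)\sum_i\ell_i\le\sum_i\ell_i\|\Pi u_i\|^2\le\operatorname{tr}\Pi\le k+1.$$
Take the infimum over $W$. □

**Theorem 3.2.** *Let Assumption 1 hold, and let $k\ge0$ and $s\ge23(k+1)$. Algorithm 3.2 is well defined, and its number of violations is at most*
$$576\,\kappa d_k^2+666\,\mathcal V(\kappa)+36R^2\nu^2+90.\tag{3.7}$$
*If $\nu>0$, every iterate also satisfies*
$$\|w_t\|^2\le\|p\|^2+\frac{s+1}{\nu^2}\log\Big(1+\frac{d_0^2}{\varepsilon^2\nu^2}\Big(2+\frac{d_0R}\vareps\Big)^2\Big).\tag{3.8}$$

**Proof.** In Step 3 there are $s+1>23(k+1)$ nonzero indices. By Lemma 3.1(c), one of them has weight at most $4/69<1/17$ as soon as $\zeta\ge2d_k/\|a_1\|$. Each repetition at least doubles $\zeta$. So Step 3 terminates, and at all times
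$$\zeta_0\le\max\{\varrho\nu,\ 4d_k/\|a_1\|\}.\tag{3.9}$$
Raising $\zeta_0$ cannot decrease $\Phi^*$. After $N\ge1$ violations have been processed, Lemma 3.1 therefore gives
$$\Phi^*\ge2N\log(18/17)\ge N/9.$$

We now estimate (3.4). Put $f_0=0$, $f_i=b_i/m_i$ for $i\ne0$, and $\chi_i=1+\langle f_i,\tilde p\rangle$. Then $c_i/m_i=(-f_i,\chi_i)$. If $F$ is the Gram matrix of the $f_i$, the determinant in (3.4) equals
$$\det(I+\zeta^{-2}F)\big(1+\chi^{\mathsf T}(\zeta^2I+F)^{-1}\chi\big)\le\det(I+\zeta^{-2}F)\big(1+2|J|\zeta^{-2}+2\tilde R^2\big).$$
The inequality follows by splitting $\chi$ into the all-ones vector and $(\langle f_i,\tilde p\rangle)_i$.

Choose $\zeta^2=\zeta_0^2+N/(36\tilde R^2)$. Since $|J|\le2N$, the last factor is at most $147\tilde R^2$. Moreover, $\|a_1\|f_i\in K$ and $\tilde R^2=\kappa\|a_1\|^2$. Lemma 2.1 and the definition of $\mathcal V$ give
$$\log\det(I+\zeta^{-2}F)\le36\mathcal V(\kappa),\qquad\log\tilde R^2\le\mathcal V(\kappa).$$
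Substituting in (3.4),
$$N/9\le2\tilde R^2\zeta_0^2+N/18+37\mathcal V(\kappa)+\log147.$$
Together with (3.9), this proves (3.7).

For (3.8), apply (3.4) with the value $\zeta\ge\varrho\nu$ found in Step 1. There $\Phi^*\ge\zeta^2(1+\|x_t\|^2)$ and $|J|\le s+1$. Also,
$$\frac{\|c_i\|}{\zeta m_i}\le\frac{d_0}{\varepsilon\nu}\Big(2+\frac{d_0R}\varepsilon\Big).$$
Apply Hadamard's inequality and multiply by $\varrho^2/\zeta^2\le\nu^{-2}$. □

We turn to the lower bounds.

**Theorem 3.3.** *The following estimates hold for all $s\ge0$ and $R,\varepsilon>0$.*

(a) $\mathcal V(\kappa)\le237\,(1+3N_s(\varepsilon))$.

(b) *If $|x|=\|Bx\|$ with $B$ compact and $\sigma_{s+3}>0$, then for $0<\eta<1$,*
$$N_s(\varepsilon)\ge(1-\eta)^2\sigma_{s+2}^2\big(\kappa-(\eta\sigma_{s+3})^{-2}\big).$$

(c) $\kappa d_{4s+7}^2\le1024\,N_s(\varepsilon)+128\,(1+\mathcal V(\kappa))$.

*When $|x|=\|Bx\|$, these estimates hold even if every $B_t$ equals $B$.*

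**Proof.** We construct the constraints while the method runs. Since the method is deterministic, the result is one fixed sequential problem.

At iteration $t$ we select $0\ne a\in K$ and write $a=B_t^*g$ with $\|g\|\le1$. If $|x|=\|Bx\|$, take $B_t=B$. Otherwise take any unit vector $g$ and $B_tx=\langle a,x\rangle g$. Put
$$\Delta_ty=\big(\langle g,y-B_tw_t\rangle+\varepsilon\|g\|\big)_+\,g/\|g\|^2.$$
This is the identity minus the projection onto a half-space, so it is $1$-ism. We have $r_t=\varepsilon$, and the forward direction is a multiple of $a$. Also $\Delta_t(B_tp)=0$ whenever $\langle a,w_t-p\rangle\ge\varepsilon$. When the construction ends, all later $\Delta_t$ are zero.

(a) Let $a^1,\dots,a^k\in K$ have Gram determinant $v^2>0$. The set
$$D=\{(\langle a^i,p\rangle)_i:\|p\|\le R\}$$
has volume at least $R^kv/\sqrt{k!}$, because the unit ball of $\mathbb R^k$ has volume at least $1/\sqrt{k!}$.

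While $\operatorname{vol}(D)\ge(4\mathrm e\varepsilon)^k$, Lemma 2.2 gives a coordinate $i$ with density at most $1/(4\varepsilon)$. One of the two half-spaces
$$\pm(\langle a^i,w_t\rangle-y_i)\ge\varepsilon$$
then contains at least a quarter of $D$. Select the corresponding $a=\pm a^i$ and intersect $D$ with that half-space. Any point of the final set provides a common solution $p$.

It follows that $4^{N_s(\varepsilon)}\ge(R/(4\mathrm e\varepsilon))^kv_k/\sqrt{k!}$ for every $k$. Since $237\ge32\mathrm e^2$, squaring and summing gives $\mathcal V(\kappa/237)\le\log(2\cdot16^{N_s(\varepsilon)})$. Now use subadditivity.

For the other two parts we use an elementary identity. If $U$ is a finite-dimensional subspace, $\bar p=p-P_Up$ and $a\notin U$, then
$$\operatorname{dist}(p,U+\mathbb Ra)^2=\|\bar p\|^2-\frac{\langle a,\bar p\rangle^2}{\operatorname{dist}(a,U)^2}.\tag{3.10}$$

(b) Let $e_i$ be the right singular vectors of $B$ and take $p=Re_{s+3}$. Our choices keep $V_t$ inside $\operatorname{span}\{e_1,\dots,e_{s+3}\}$. Put $\bar p=p-P_{V_t}p$. Since $\dim V_t\le s+1$, there is a unit vector $u\in\operatorname{span}\{e_1,\dots,e_{s+2}\}$ orthogonal to $V_t$. It is also orthogonal to $p$ and $\bar p$.

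While $\|\bar p\|\ge\varepsilon/(\eta\sigma_{s+3})$, select
$$a=(1-\eta)\sigma_{s+2}u-\varepsilon\bar p/\|\bar p\|^2.$$
This is a convex combination of two vectors of $K$. It is orthogonal to $V_t$, and $\langle a,w_t-p\rangle=\varepsilon$. By (3.10), one iteration decreases $\|\bar p\|^2$ by at most $\varepsilon^2/((1-\eta)\sigma_{s+2})^2$. Its initial value is $R^2$, and the estimate follows.

(c) Put $n=4s+8$ and $d=d_{n-1}$. We may assume $d>0$. If $\kappa d^2<128n$, take $k=\lfloor\kappa d^2/128\rfloor<n$. Then $v_k\ge d^k$ gives $\mathcal V(\kappa)\ge k$, which proves (c). Assume from now on that $\kappa d^2\ge128n$.

Choose $a^1,\dots,a^n\in K$ with Gram determinant greater than $v_n^2/4$. Each has distance at least $d/2$ from the span of the others, since otherwise replacing it would more than double the volume. On their span $X$, the operator $C=\sum_ia^i\otimes a^i$ therefore satisfies $\operatorname{tr}C^{-1}\le4n/d^2$. Let $Z$ be the span of its eigenvectors with eigenvalue below $d^2/16$. Then $\dim Z\le n/4$, and two facts follow.

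- Every $y\in X\cap Z^\perp$ with $\|y\|\le d/(4\sqrt n)$ lies in $K$. Indeed, the coefficients in $y=\sum_i\langle a^i,C^{-1}y\rangle a^i$ have $\ell_2$-norm at most $4\|y\|/d$, hence $\ell_1$-norm at most $1$.
- If $Z\subset U'\subset X$ and $\dim U'\le n/2$, then $\sum_i\operatorname{dist}(a^i,U')^2\ge nd^2/32$. So some $a^i$ has squared distance at least $d^2/32$ from $U'$.

Fix $p\in X\cap Z^\perp$ with $\|p\|=R$. At iteration $t$ put $U=V_t+Z$ and $\bar p=p-P_Up$. Continue while $\|\bar p\|^2\ge64n\varepsilon^2/d^2$.

Let $a^j$ maximize $|\langle a^j,\bar p\rangle|$, and apply the second fact to $U'=U+\mathbb Ra^j$. With the resulting index $i$, put
$$a'=\pm\frac12\Big(a^i-\frac{\langle a^i,\bar p\rangle}{\langle a^j,\bar p\rangle}a^j\Big),$$
choosing the sign so that $\langle a',w_t-p\rangle\ge0$. Then $a'\in K$, $\langle a',\bar p\rangle=0$ and $\operatorname{dist}(a',U)^2\ge d^2/128$.

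Select $a=a'/2-\varepsilon\bar p/\|\bar p\|^2$. By the first fact, $a\in K$. Moreover,
$$\langle a,w_t-p\rangle\ge\varepsilon,\qquad\langle a,\bar p\rangle=-\varepsilon,\qquad\operatorname{dist}(a,U)^2\ge d^2/512.$$
By (3.10), one iteration decreases $\|\bar p\|^2$ by at most $512\varepsilon^2/d^2$. There are therefore at least $(\kappa d^2-64n)/512\ge\kappa d^2/1024$ violations. □

The three theorems combine to give our main result.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for every continuous seminorm, every $s\ge0$ and all $R,\varepsilon>0$,*
$$c\big(1+\kappa d_{4s+7}^2+\mathcal V(\kappa)\big)\le1+N_s(\varepsilon)\le C\big(1+\kappa d_{\lfloor s/46\rfloor}^2+\mathcal V(\kappa)\big).$$
*The upper bound is attained by a method that uses neither the seminorm nor $R$. If $|x|=\|Bx\|$ with $B$ compact, the bounds take the form (1.4). If in addition $\sigma_{s+3}>0$, then (1.3) holds.*

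**Proof.** The lower bound follows from Theorem 3.3(a) and (c). For $s\ge46$, apply Theorem 3.2 with $\nu=0$ and $k=\lfloor s/46\rfloor$. For $s<46$, use the step $w_{t+1}=w_t-r_ta_t/\|a_t\|^2$. It decreases $\|w_t-p\|^2$ by at least $\varepsilon^2/d_0^2$ at each violation.

Lemma 2.1(iv) gives (1.4). For (1.3), use Theorem 3.3(b) with $\eta\to0$, and Theorem 3.1(iii) with $W=\operatorname{span}\{e_1,\dots,e_s\}$. □

**Remark 3.1.** Suppose that $B_t=B$ and that the method never evaluates twice at the same point $Bw_t$. The hard instances can then be produced by a single demimetric mapping. Set $U(Bw_t)=Bw_t-\Delta_t(Bw_t)$ at the finitely many constructed points, and $Uy=Bp$ elsewhere. This mapping is $(-1)$-demimetric with unique fixed point $Bp$, and $I-U$ supplies the same answers.

We now return to the finite problem.

**Corollary 3.1.** *In (1.1), let $\Psi_i$ be $\lambda_i$-ism, $\Delta_j$ be $\theta_j$-ism and $U_i$ be $\varphi_i$-demimetric. Suppose $\Gamma\ne\emptyset$, and put $p=P_\Gamma(0)$, $R=\|p\|$ and $L=\max\{1,\max_j\|B_j\|\}$. Let $\bar d_k$ be the widths for the seminorm $\max_j\|B_jx\|$. Let $0<\varepsilon\le\delta$ and $s\ge23(k+1)$.*

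*Algorithm 3.2, applied at each iteration to any violated constraint, finds a point $w$ with*
$$\lambda_i\|\Psi_iw\|<\delta,\qquad\tfrac{1-\varphi_i}2\|w-U_iw\|<\delta,\qquad\theta_j\|\Delta_j(B_jw)\|<\varepsilon$$
*for all $i$ and $j$. The number of iterations is at most an absolute multiple of*
$$1+\frac{R^2}{\delta^2}+\frac{R^2\bar d_k^{\,2}}{\varepsilon^2}+k\log\Big(1+\frac{L^2R^2}{\varepsilon^2}\Big)+R^2\nu^2.$$
*If every $I-U_i$ is demiclosed at $0$, $s$ is fixed and $\nu=\log(1/\varepsilon)$, then these points converge strongly to $P_\Gamma(0)$ as $\varepsilon\le\delta\to0$.*

**Proof.** Use the seminorm $|x|=\max\{(\varepsilon/\delta)\|x\|,\max_j\|B_jx\|\}$. For a violated constraint on $\mathcal H_1$, let $a_t$ be its residual vector scaled to length $\varepsilon/\delta$. For a violated split constraint, let $a_t$ be the image under $B_j^*$ of its unit residual vector. Definition 2.1 gives (2.1) with $r_t=\varepsilon$.

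Here $d_k\le\max\{\varepsilon/\delta,\bar d_k\}$ and $d_0\le L$. The iteration bound follows from (3.7) and Lemma 2.1(iii).

With $\nu=\log(1/\varepsilon)$, inequality (3.8) gives $\limsup\|w\|\le\|p\|$. All residuals tend to zero. Inverse strong monotonicity and demiclosedness therefore place every weak cluster point in $\Gamma$. Such a point has norm at most $\|p\|$, so it equals $p$. Thus $w$ converges weakly to $p$ and $\|w\|\to\|p\|$, which gives strong convergence. □

## 4. Numerical example

The values in this section are evaluated from the theorems and do not come from computer runs.

**Example 4.1.** Let $\mathcal H_1=\mathcal H_2=L^2[0,2\pi]$ and $(Bx)(u)=\int_0^ux(v)\,dv$. The singular values are $\sigma_k=4/(2k-1)$. The table lists the asymptotic coefficient of $R^2/\varepsilon^2$ in the number of violations for the sequential problem.

| Depth $s$ | Lower bound, all methods | Algorithm 3.1, rule (B) | Algorithm 3.1, rule (A) |
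|---|---|---|---|
| general | $16/(2s+3)^2$ | $16/(2s+1)^2$ | $48/((2s+1)(2s+3))$ |
| 0 | 1.778 | 16 | 16 |
| 1 | 0.640 | 1.778 | 3.200 |
| 2 | 0.327 | 0.640 | 1.371 |
| 4 | 0.132 | 0.198 | 0.485 |
| 10 | 0.030 | 0.036 | 0.099 |

For small $\varepsilon$, the norm-free method with four momentum vectors has a strictly better worst case than every one-step scheme (1.2) started at the origin, however its coefficients are chosen. Theorem 3.4 also gives, uniformly for $\varepsilon\le R$ and $s\ge0$,
$$1+N_s(\varepsilon)\asymp\frac{R^2}{(s+1)^2\varepsilon^2}+\Big(\frac R\varepsilon\Big)^{2/3}.$$
The gain is quadratic in the depth until $s$ is of order $(R/\varepsilon)^{2/3}$. Further depth improves only the constant.

## 5. Conclusion

For sequential split common null point problems, multi-step inertia replaces the operator norm in the worst-case bound by a later singular value, whose index is set by the depth. No deterministic method of that depth does better, apart from the shift in (1.3) and the absolute factors in Theorem 3.4. The optimal order is attained without resolvents and without knowledge of the linear operators.

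The exact limit in (1.3) remains open. So does the corresponding trade-off for a fixed small family of inverse strongly monotone operators that may be re-evaluated freely, where our upper bounds apply but our lower bounds do not.
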